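\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,booktabs}
\usepackage[ruled,noline,noend]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cls}{\mathcal{F}}
\newcommand{\dom}{\mathcal{X}}
\newcommand{\dist}{\mathfrak{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Mis}{\mathsf{Mis}}
\newcommand{\Abs}{\mathsf{Abs}}
\newcommand{\OPT}{\mathsf{OPT}}

\title{Adversarial Resilience with a Constant Number of Mistakes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study sequential prediction on an i.i.d.\ stream with a known marginal, into which an adversary may inject any number of correctly labelled examples. The learner may abstain, and pays for doing so only on clean examples. For VC dimension $d$ and horizon $T$, Goel, Hanneke, Moran and Shetty obtained $O(d^2\log T)$ mistakes with $O(d)$ clean abstentions. Blanchard, Edelman, Goel, Narayanan and Yu recently improved this to $O(d\log(1+\beta))$ mistakes with $2T/\beta$ clean abstentions, for any $\beta>0$. When the number of mistakes is held fixed, this abstention bound is linear in $T$.

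For every $M$, we give a deterministic learner that never makes more than $M$ mistakes and abstains on at most $(M+1)(eT/d)^{d/(M+1)}$ clean examples in expectation. The exponent $d/(M+1)$ is optimal for all $M\ge d$, and no smaller $M$ allows a sublinear bound. We also determine the optimal number of mistakes, up to universal constants, for every abstention budget up to a constant fraction of $T$. Finally, we give a learner whose total error is at most the VC entropy of the class under the marginal. Against adversaries that choose consistent labels online, it is optimal within a factor of two for every class and every marginal.
\end{abstract}

\section{Introduction}

Suppose that a learner must label a stream of $T$ examples according to an unknown target from a class $\cls$. On an i.i.d.\ stream, finite VC dimension keeps the number of mistakes logarithmic in $T$. On an arbitrary stream, even thresholds can force linearly many mistakes. Goel, Hanneke, Moran and Shetty \cite{GHMS23} introduced a model between these two. An adversary injects correctly labelled examples into an i.i.d.\ stream, and the learner, who is never told which examples were injected, may abstain. Every wrong prediction is charged, while an abstention is charged only on a clean example.

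The main theorem of \cite{GHMS23} concerns a learner that knows the marginal of the clean examples. For VC dimension $d$, it gives $O(d^2\log T)$ mistakes and $O(d)$ clean abstentions. The best bound to date is due to Blanchard, Edelman, Goel, Narayanan and Yu \cite{BEGNY26}, who obtain $O(d\log(1+\beta))$ mistakes and $2T/\beta$ clean abstentions for any $\beta>0$.

Abstention is most useful when a wrong answer is far more costly than no answer, so it is natural to cap the number of mistakes in advance. Under a cap that does not grow with $T$, the known guarantee allows the learner to abstain on a constant fraction of the clean data. To bring it down even to $T^{0.99}$ abstentions, one must accept order $d\log T$ mistakes. We therefore ask:
\begin{center}
\emph{How often must a learner abstain if it may be wrong only $M$ times?}
\end{center}
For fixed $M\ge d$, we show that the answer is $\Theta(T^{d/(M+1)})$.

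\subsection{Main Contributions}

All of our results are for a known marginal. The table compares the guarantees, for $M\ge d$.

\begin{center}
\begin{tabular}{lll}
\toprule
 & Mistakes & Expected clean abstentions\\
\midrule
\cite{GHMS23} & $O(d^2\log T)$ & $O(d)$\\
\cite{BEGNY26} & $M$ & $O(T\cdot 2^{-\Theta(M/d)})$\\
Upper bound (Theorem~\ref{thm:main}) & $M$ & $(M+1)(eT/d)^{d/(M+1)}$\\
Lower bound (Theorem~\ref{thm:exponent}) & $M$ & $\Omega_{d,M}(T^{d/(M+1)})$\\
\bottomrule
\end{tabular}
\end{center}

\begin{itemize}
\item We design a learner for each mistake budget $M$ (Theorem~\ref{thm:main}). For any fixed $\alpha\in(0,1)$, it attains $O(d(T/d)^\alpha)$ abstentions with fewer than $d/\alpha$ mistakes. For example, $2d-1$ mistakes suffice for $O(\sqrt{dT})$ abstentions.

\item We prove that the exponent is optimal for every $d$ and $M\ge d$, even for randomized learners that meet the budget only in expectation (Theorem~\ref{thm:exponent}).

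\item We determine the tradeoff uniformly in all parameters (Theorem~\ref{thm:frontier}). Put $L=d\ln(eT/d)$. For an abstention budget $A$ with $\max\{d,A\}\le T/128$, the optimal number of mistakes is
\[
\Theta\big(\min\{T,\,d\ln(T/A)\}\big)\ \text{ if } A\le d,
\qquad
\Theta\Big(\frac{L}{\ln(2+A/L)}\Big)\ \text{ if } A\ge d.
\]
Our learner attains this for $A\ge e^2L$. For smaller $A$, our lower bound shows that the learner of \cite{BEGNY26} is already optimal in the worst case.

\item We go beyond the worst case over classes and marginals. If labels may be chosen online and an abstention costs at most half a mistake, then injections do not change the minimax loss at all (Theorem~\ref{thm:value}). The resulting learner has total error at most the VC entropy. Together with a converse for fixed targets, this shows that sublinear error is possible exactly when the class satisfies the uniform law of large numbers under the marginal (Theorem~\ref{thm:entropy}).
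\end{itemize}

The earlier learners keep the probability of a clean abstention small in every single round. Ours may abstain with high probability for long stretches, and it pays for this with what the labels reveal. Its measure of uncertainty is the expected number of ways to label a fresh sample as long as the rest of the stream.

\subsection{Related Work}

\paragraph{Adversarial injections.}
The closest works are \cite{GHMS23} and \cite{BEGNY26}. The first tracks the probability of shattering $k$ random points, one $k$ at a time. The second combines these probabilities in a single weighted potential. When the marginal is unknown, the total error can be $\Omega(\sqrt T)$ already for $d=1$ \cite{EG26}. The tradeoff in that setting was studied in \cite{YB26} and settled for oblivious adversaries in \cite{BEGNY26}. Those lower bounds rely on the learner's ignorance of the marginal. Our hard class extends the root-to-leaf paths used in \cite{EG26}, but needs a different argument. Montasser \cite{Mon26} handles arbitrary labels using brackets, whose number is not controlled by the VC dimension.

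\paragraph{Trading mistakes for abstentions.}
Sayedi, Zadimoghaddam and Blum \cite{SZB10} showed that a \emph{finite} class can be learned on arbitrary sequences with $M$ mistakes and $(M+1)|\cls|^{1/(M+1)}$ abstentions. Zhang and Chaudhuri \cite{ZC16} characterized the optimal tradeoff on arbitrary sequences and bounded it by partial sums of binomial coefficients. The counting rule in Section~\ref{sec:warmup} is a variant of these arguments. Our contribution is to make it work for infinite VC classes, where no sublinear guarantee is possible on arbitrary sequences in general.

\paragraph{Stochastic inputs with adversarial labels.}
Prediction with i.i.d.\ inputs and adversarial labels, without injections, is studied in \cite{LM12,WS26}, among others. Counting the labellings of a sample is standard in transductive online learning \cite{KK05}, and averaging over a simulated future is the random playout method \cite{RSS12}. At abstention cost $1/2$, the one-step recursion of Section~\ref{sec:instance} is that of the randomized Littlestone dimension \cite{FHMM23}, with the worst instance replaced by a random one.

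\section{Preliminaries}

Let $\cls\subseteq\{0,1\}^{\dom}$ be a nonempty class and let $\dist$ be a distribution on $\dom$. For $V\subseteq\cls$, write $V^{x\to y}=\{f\in V:f(x)=y\}$. We assume that the quantities below, and the choice of a hypothesis consistent with a sample, are measurable. This is automatic when $\dom$ is countable.

\begin{definition}[Labelling counts]
For $S=(x_1,\dots,x_n)$, let $\Pi(V,S)=|\{(f(x_1),\dots,f(x_n)):f\in V\}|$. For $n=0$ this is $\ind[V\neq\emptyset]$. The \emph{expected number of labellings} and the \emph{VC entropy} of $V$ are
\[
N_n(V)=\E_{S\sim\dist^n}\,\Pi(V,S),\qquad h_n(V)=\E_{S\sim\dist^n}\log_2\Pi(V,S).
\]
\end{definition}

A sequence $S$ of length $n$ is \emph{shattered} if $\Pi(\cls,S)=2^n$, and the VC dimension $d$ is the largest such $n$. The Sauer--Shelah lemma \cite{Sau72} gives
\begin{equation}\label{eq:sauer}
\Pi(\cls,S)\le\sum_{i=0}^d\binom ni\le (en/d)^d\qquad\text{for } n\ge d\ge1.
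\end{equation}

\begin{lemma}\label{lem:count}
The quantity $N_n(V)$ is nondecreasing in $n$ and in $V$. It equals $0$ if $V=\emptyset$ and is at least $1$ otherwise. Moreover,
\[
\E_{x\sim\dist}\big[N_n(V^{x\to0})+N_n(V^{x\to1})\big]=N_{n+1}(V).
\]
\end{lemma}

\begin{proof}
The first two assertions hold for $\Pi$, and hence for its mean. Sorting the labellings of $(x,S)$ by their first coordinate gives
\begin{equation}\label{eq:split}
\Pi(V,(x,S))=\Pi(V^{x\to0},S)+\Pi(V^{x\to1},S).
\end{equation}
Taking expectations proves the identity.
\end{proof}

\section{Abstention Framework}

\subsection{Protocol}

We use the protocol of \cite{GHMS23}. The learner knows $\cls$, $\dist$ and $T$, and the adversary fixes a hidden target $f^\star\in\cls$. Round $t=1,\dots,T$ has three steps.
\begin{enumerate}
\item Knowing the past, the adversary chooses a hidden bit $c_t$. If $c_t=1$, it injects any $x_t\in\dom$. If $c_t=0$, the round is \emph{clean} and $x_t$ is a fresh draw from $\dist$.
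\item The learner sees $x_t$ and outputs $\hat y_t\in\{0,1,\bot\}$, where $\bot$ is an abstention.
\item The learner sees $y_t=f^\star(x_t)$.
\end{enumerate}
The version space $V_t$ consists of the hypotheses consistent with the examples before round $t$.

An adversary is \emph{oblivious} if it chooses the target, the bits $c_t$ and the injected points in advance, possibly at random. We also consider a stronger adversary, suggested in \cite{GHMS23}, which does not commit to a target. This \emph{label-adaptive} adversary picks $y_t$ after seeing $x_t$ but without seeing $\hat y_t$, subject only to $V_{t+1}\ne\emptyset$. Both of our learners tolerate it. Our lower bounds use oblivious adversaries with a fixed target, with the single exception of Theorem~\ref{thm:value}.

\subsection{Objective}

The misclassification error and the abstention error are
\[
\Mis=\sum_{t=1}^T\ind[\hat y_t=1-y_t],\qquad \Abs=\sum_{t=1}^T\ind[c_t=0,\ \hat y_t=\bot],
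\]
and the \emph{total error} is their sum. We record the best previous bound. It is used only for small abstention budgets in Theorem~\ref{thm:frontier}.

\begin{theorem}[{\cite[Theorem 3.1]{BEGNY26}}]\label{thm:prior}
Let $\cls$ have VC dimension $d$ and let $\beta>0$. There is a learner which, given $\dist$, guarantees $\Mis\le d\ln(1+\beta)/\ln(4/3)$ and $\E[\Abs]\le 2T/\beta$ in the protocol above.
\end{theorem}

\section{Warm-up: Finite Classes}\label{sec:warmup}

We first put the finite-class argument of \cite{SZB10,ZC16} in a form that applies to real-valued counts. For integers $r,u\ge0$, let
\[
G_r(u)=\sum_{i=0}^r\binom ui ,
\]
and extend $G_r$ to real $u\ge0$ by linear interpolation. Thus $G_0\equiv1$. For $r\ge1$, Pascal's rule gives
\begin{equation}\label{eq:pascal}
G_r(u+1)=G_r(u)+G_{r-1}(u)
\end{equation}
at integers, and hence for all $u\ge0$. The slopes of $G_r$ are therefore positive and nondecreasing. So for $r\ge1$ it has an increasing and \emph{concave} inverse
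\[
\Psi_r=G_r^{-1}:[1,\infty)\to[0,\infty).
\]
We also have $G_r(u)\ge(u/r)^r$. This is clear for integers $u<r$, follows from $\binom ur\ge(u/r)^r$ for integers $u\ge r$, and extends to real $u$ by convexity of $(u/r)^r$. Consequently
\begin{equation}\label{eq:psi}
\Psi_r(a)\le r\,a^{1/r}.
\end{equation}

\begin{definition}[Balanced split]
Let $r\ge1$, $a\ge1$ and $0\le b\le a$. The pair $(a,b)$ is \emph{$r$-balanced} if $b\ge G_{r-1}(\Psi_r(a))$.
\end{definition}

\begin{lemma}\label{lem:step}
If $(a,b)$ is $r$-balanced, then $\Psi_r(a)+1\le\Psi_r(a+b)$. If it is not $r$-balanced and $b\ge1$, then $r\ge2$ and $\Psi_{r-1}(b)\le\Psi_r(a)$.
\end{lemma}

\begin{proof}
Let $u=\Psi_r(a)$. In the first case, $a+b\ge G_r(u)+G_{r-1}(u)=G_r(u+1)$ by \eqref{eq:pascal}. In the second case, $1\le b<G_{r-1}(u)$. This excludes $r=1$ and gives $\Psi_{r-1}(b)<u$.
\end{proof}

Consider a learner for a finite class that may still make $r-1$ mistakes. The next point splits its version space $V$ into parts of sizes $a\ge b$. It abstains if the split is $r$-balanced and follows the majority otherwise. By Lemma~\ref{lem:step}, the potential $\Psi_r(|V|)$ never rises and falls by at least one at each abstention. Starting from $r=M+1$, there are at most $(M+1)|\cls|^{1/(M+1)}$ abstentions.

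If the $T$ instances were known in advance, we could apply this to the labellings counted in \eqref{eq:sauer}. They are not known, and a finite cover of $\cls$ under $\dist$ is no substitute, since every member of the cover may be wrong on the injected points.

\section{Counting-based Learner with Known Marginals}\label{sec:main}

Our learner keeps the entire version space and replaces its size by $N_n(V)$, where $n$ is the number of remaining rounds. Unlike size, this quantity is not additive: an injected point can split $V$ into two parts that each have the same value as $V$. Two weaker properties suffice. On an injected round abstention is free, so we need only monotonicity. On a clean round, Lemma~\ref{lem:count} gives additivity on average, because the new point takes the place of one simulated point. Concavity of $\Psi_r$ then lets us average the inequality of Lemma~\ref{lem:step}.

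\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Counting-based prediction with mistake budget $M$}\label{alg:main}
Set $V_1=\cls$ and $r_1=M+1$\;
\For{$t=1,\dots,T$}{
Receive $x_t$\;
Let $a_t\ge b_t$ be the numbers $N_{T-t}(V_t^{x_t\to0})$ and $N_{T-t}(V_t^{x_t\to1})$ in sorted order\;
\lIf{$(a_t,b_t)$ is $r_t$-balanced}{output $\bot$}
\lElse{output a label $y$ with $N_{T-t}(V_t^{x_t\to y})=a_t$, preferring $0$ in a tie}
Receive $y_t$ and set $V_{t+1}=V_t^{x_t\to y_t}$ and $r_{t+1}=r_t-\ind[\hat y_t=1-y_t]$\;
}
\end{algorithm}

\begin{theorem}\label{thm:main}
For every class $\cls$, marginal $\dist$ and integer $M\ge0$, and against every adversary, including label-adaptive ones, Algorithm~\ref{alg:main} satisfies
\[
\Mis\le M\ \text{ on every run}\qquad\text{and}\qquad \E[\Abs]\le\Psi_{M+1}\big(N_T(\cls)\big).
\]
In particular, if $\cls$ has VC dimension $d$ and $1\le d\le T$, then
\[
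\E[\Abs]\le(M+1)\left(\frac{eT}{d}\right)^{d/(M+1)}.
\]
\end{theorem}

The analysis uses the potential
\[
\Phi_t=\Psi_{r_t}\big(N_{T-t+1}(V_t)\big),\qquad t=1,\dots,T+1 .
\]
The first lemma shows that the budget is respected, so that $\Phi_t$ is well defined, and that no example can raise the potential.

\begin{lemma}[Misclassification error]\label{lem:mis}
In every round, $r_{t+1}\ge1$ and $\Phi_{t+1}\le\Psi_{r_t}(a_t)\le\Phi_t$.
\end{lemma}

\begin{proof}
Assume inductively that $r_t\ge1$. Since $V_t\neq\emptyset$, Lemma~\ref{lem:count} gives
\[
1\le a_t\le N_{T-t}(V_t)\le N_{T-t+1}(V_t),
\]
and so $\Psi_{r_t}(a_t)\le\Phi_t$. If there is no mistake in round $t$, then $r_{t+1}=r_t$ and $N_{T-t}(V_{t+1})\le a_t$, which proves the claim.

If there is a mistake, then the split was not $r_t$-balanced and $N_{T-t}(V_{t+1})=b_t$. Here $b_t\ge1$ because $V_{t+1}\ne\emptyset$. Lemma~\ref{lem:step} now gives $r_t\ge2$ and $\Phi_{t+1}=\Psi_{r_t-1}(b_t)\le\Psi_{r_t}(a_t)$.
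\end{proof}

Next we charge clean abstentions to the expected fall of the potential.

\begin{lemma}[Abstention error]\label{lem:abs}
In every round, $\Pr[c_t=0,\ \hat y_t=\bot]\le\E[\Phi_t-\Phi_{t+1}]$.
\end{lemma}

\begin{proof}
Condition on the past and on $c_t$. This fixes $V_t$, $r_t$ and $\Phi_t$. If $c_t=1$, nothing is charged and $\Phi_{t+1}\le\Phi_t$ by Lemma~\ref{lem:mis}. Suppose that $c_t=0$, so that $x_t\sim\dist$. Whichever label is revealed, Lemmas~\ref{lem:mis} and~\ref{lem:step} give
\[
\ind[\hat y_t=\bot]+\Phi_{t+1}\le\ind[\hat y_t=\bot]+\Psi_{r_t}(a_t)\le\Psi_{r_t}(a_t+b_t).
\]
By Jensen's inequality and Lemma~\ref{lem:count},
\[
\E_{x_t}\Psi_{r_t}(a_t+b_t)\le\Psi_{r_t}\big(\E_{x_t}[a_t+b_t]\big)=\Psi_{r_t}\big(N_{T-t+1}(V_t)\big)=\Phi_t.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:mis}, $\Mis=r_1-r_{T+1}\le M$. Summing Lemma~\ref{lem:abs} over $t$ and using $\Phi_{T+1}=0$ gives $\E[\Abs]\le\Phi_1=\Psi_{M+1}(N_T(\cls))$. The last claim follows from \eqref{eq:sauer} and \eqref{eq:psi}.
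\end{proof}

\begin{remark}\label{rem:budget}
The theorem can also be used to meet an abstention budget. Let $L=d\ln(eT/d)$ and $A\ge e^2L$, and take $M+1=\lceil L/\ln(A/L)\rceil$. Then $M+1\le\lceil L/2\rceil\le L$, so
\[
\Mis\le \frac{L}{\ln(A/L)}\qquad\text{and}\qquad\E[\Abs]\le(M+1)e^{L/(M+1)}\le A .
\]
\end{remark}

\section{Matching Lower Bounds}\label{sec:lower}

A single class for each $d$ gives both lower bounds of this section. Think of the target as an array with $d$ infinite rows. An instance asks whether the rows begin with $d$ given strings.

\begin{definition}[Prefix class]
A \emph{shape} is a finite set $s\subseteq[d]\times\mathbb N$ of cells that meets every row in an initial segment, possibly empty. An instance is a map $x:s\to\mathbb N$ on some shape $s$. For an array $w:[d]\times\mathbb N\to\mathbb N$, set $f_w(x)=\ind[w|_s=x]$. Let $\cls_d$ be the class of all $f_w$.
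\end{definition}

\begin{lemma}
The class $\cls_d$ has VC dimension $d$.
\end{lemma}

\begin{proof}
The $d$ instances that put the symbol $1$ in a single cell $(i,1)$ are shattered. Now take $d+1$ instances that are all labelled $1$ by some $f_w$. For each row, choose one of them that extends furthest in that row. Some instance is never chosen. Every hypothesis that labels the chosen instances $1$ also labels this instance $1$, so the set is not shattered.
\end{proof}

\subsection{Hiding a Positive Example among Clean Ones}

The adversary reveals $w$ one block of cells at a time. To reveal a block, it injects the one positive instance among many candidates that differ only on that block. A learner that predicts $0$ on the candidates errs on this instance. A learner that predicts $1$ errs on injected decoys. A learner that abstains pays for the candidates that arrive as clean examples.

\begin{definition}[Schedule]
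A \emph{schedule} consists of an alphabet size $q\ge2$, a partition of an initial segment of $[T]$ into intervals called \emph{phases}, and a finite set of \emph{tests}. A test $\tau$ belongs to a phase $I_\tau$, of length $n_\tau$ and with last round $t_\tau$. It has a shape $s_\tau$, a nonempty \emph{block} $J_\tau\subseteq s_\tau$, a mass $p_\tau>0$ and a rate $\gamma_\tau>0$. We require:
\begin{itemize}
\item[(S1)] $J_\tau\cap s_{\tau'}=\emptyset$ for every other test $\tau'$ in the same or an earlier phase;
\item[(S2)] $\sum_\tau p_\tau q^{|s_\tau|}\le1$;
\item[(S3)] the rates of the tests in any one phase sum to at most $1/4$.
\end{itemize}
Write $B_\tau=q^{|J_\tau|}$ and $m_\tau=\sum_{\tau':\,s_{\tau'}\cap J_\tau\ne\emptyset}p_{\tau'}$.
\end{definition}

\begin{lemma}\label{lem:schedule}
For every schedule there are a marginal and an oblivious adversary for $\cls_d$ such that every learner, even a randomized one that knows the marginal, satisfies
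\[
\E[\Mis]+\kappa\,\E[\Abs]\ge\sum_\tau\Big(1-e^{-\gamma_\tau n_\tau}-\frac3{B_\tau}-2t_\tau m_\tau\Big),
\qquad\text{where }\ \kappa=\max_\tau\frac{2\gamma_\tau}{p_\tau B_\tau}.
\]
\end{lemma}

\begin{proof}
By (S1), distinct tests have distinct shapes. Let $\dist$ give mass $p_\tau$ to each instance in $[q]^{s_\tau}$, and the remaining mass to the instance with empty shape. This is possible by (S2).

The adversary draws the entries of $w$ independently and uniformly from $[q]$ and sets $f^\star=f_w$. Independently, it gives each round a random type. For each test $\tau$ of the current phase, the round is \emph{$\tau$-true} with probability $\gamma_\tau$ and a \emph{$\tau$-decoy} with probability $\gamma_\tau$. All other rounds, including those after the last phase, are clean. By (S3), each round is clean with probability at least $1/2$. In a $\tau$-true round the adversary injects $w|_{s_\tau}$. In a $\tau$-decoy round it injects $w|_{s_\tau}$ with the entries on $J_\tau$ overwritten by fresh uniform symbols.

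Since this adversary is oblivious, we may fix the learner's random seed. Its output is then a function $\hat y(H,x)$ of the labelled history $H$ and the current instance $x$. Fix a test $\tau$, and drop the subscript from $I,n,s,J,p,\gamma,B,m$. Let $\sigma$ be the first $\tau$-true round, with $\sigma=\infty$ if there is none. Obtain $w'$ from $w$ by resampling the entries on $J$. Let $H_t$ be the history before round $t$. Let $H_t'$ be the history that $w'$ would produce from the same types, clean draws and decoy symbols.

\emph{Step 1: the history rarely depends on the block.} We claim that
\begin{equation}\label{eq:couple}
\Pr[\sigma<\infty,\ H_\sigma\ne H'_\sigma]\le\delta:=2/B+2t_\tau m.
\end{equation}
By (S1), a round before $\sigma<\infty$ that belongs to another test has the same instance and label in both histories. A $\tau$-decoy has the same instance in both. Its labels differ only if its fresh symbols equal $w|_J$ or $w'|_J$, which has probability at most $2/B$ given the types. The expected number of $\tau$-decoys before $\sigma$ is $\sum_{t\in I}\gamma\Pr[\sigma\ge t]=\Pr[\sigma<\infty]\le1$. Finally, a clean instance receives different labels only if it equals $w|_{s_{\tau'}}$ or $w'|_{s_{\tau'}}$ for a shape $s_{\tau'}$ that meets $J$. This has probability at most $2m$ in each of the first $t_\tau$ rounds. A union bound proves \eqref{eq:couple}.

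\emph{Step 2: replacing the positive instance by a random candidate.} When $\sigma<\infty$, let $Z=\hat y(H_\sigma,w'|_s)$. The pair $(w,w')$ is exchangeable and independent of the other randomness. Hence
\begin{align}
\Pr[\sigma<\infty,\ \hat y(H_\sigma,w|_s)=0]
&\ge\Pr[\sigma<\infty,\ \hat y(H'_\sigma,w|_s)=0]-\delta\notag\\
&=\Pr[\sigma<\infty,\ Z=0]-\delta\notag\\
&\ge1-e^{-\gamma n}-1/B-\delta-P_1-P_\bot,\label{eq:swap}
\end{align}
where $P_v=\Pr[\sigma<\infty,\ w'\ne w,\ Z=v]$ for $v\in\{1,\bot\}$. Since $f_w(w|_s)=1$, the left side is at most the expected number of mistakes in $\tau$-true rounds.

\emph{Step 3: charging $P_1$ and $P_\bot$.} There are $B-1$ instances in $[q]^s$ that agree with $w$ outside $J$ and differ from $w|_s$. All have label $0$. Let $R_t^v$ be the number of them on which $\hat y(H_t,\cdot)=v$. The type of round $t$, the resampled entries $w'|_J$ and the pair $(w,H_t)$ are independent, so
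\[
P_v\le\sum_{t\in I}\Pr\big[\text{$t$ is $\tau$-true},\ w'\ne w,\ \hat y(H_t,w'|_s)=v\big]=\frac\gamma B\sum_{t\in I}\E[R_t^v].
\]
The expected number of mistakes on $\tau$-decoys is at least $\frac\gamma B\sum_{t\in I}\E[R_t^1]$, and so at least $P_1$. The expected number of clean abstentions on instances of shape $s$ is at least $\frac p2\sum_{t\in I}\E[R_t^\bot]$, and so at least $P_\bot/\kappa$.

Let $\Mis_\tau$ count the mistakes in $\tau$-true and $\tau$-decoy rounds, and let $\Abs_\tau$ count the clean abstentions on instances of shape $s$. Combining Step 3 with \eqref{eq:swap} gives
\[
\E[\Mis_\tau]+\kappa\,\E[\Abs_\tau]\ge1-e^{-\gamma n}-3/B-2t_\tau m .
\]
No round is counted for two different tests, so summing over $\tau$ finishes the proof.
\end{proof}

\subsection{The Optimal Exponent}

\begin{theorem}\label{thm:exponent}
Fix integers $d\ge1$ and $M\ge0$, and put $K=M+1$. For all sufficiently large $T$, there are a marginal and an oblivious adversary for $\cls_d$ against which every learner with $\E[\Mis]\le M+\frac12$ has
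\[
\E[\Abs]\ge\frac{T^{\min\{1,\,d/K\}}}{1024\,K^3\ln(8K)}.
\]
\end{theorem}

With $q\approx T^{1/K}$, we need $K$ tests that each have $q^d$ candidates but at most $q^K$ instances. When $d$ divides $K$, we can put $K/d$ tests in each row. Otherwise some tests must straddle several rows, and this is why $\cls_d$ allows such instances.

\begin{lemma}\label{lem:blocks}
If $K\ge d$, there are shapes $s_1,\dots,s_K$ and blocks $J_j\subseteq s_j$ such that $|J_j|=d$, $|s_j|\le K$, and $J_j\cap s_i=\emptyset$ whenever $i<j$.
\end{lemma}

\begin{proof}
Write $K=ad+r$ with $a\ge1$ and $0\le r<d$. List the $dr$ cells of $[d]\times[r]$ row by row, each row from left to right, and cut the list into $r$ consecutive blocks of $d$ cells. These blocks come first, in this order. Then, in each row, cut columns $r+1,\dots,K$ into $a$ consecutive blocks of $d$ cells, ordered from left to right. This gives $r+ad=K$ disjoint blocks.

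Let $s_j$ be the smallest shape containing $J_j$. A cell to the left of a cell of $J_j$ lies in $J_j$ or in an earlier block, so $s_j$ avoids all later blocks. For $j\le r$, the shape adds to $J_j$ only the cells to the left of its first cell, so $|s_j|\le d+r\le K$. For $j>r$, the shape lies within the first $K$ cells of a single row.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
If $K<d$, we use only the first $K$ rows, which amounts to replacing $d$ by $K$. So assume $K\ge d$. Take $K$ phases of length $n=\lfloor T/K\rfloor$, and place in phase $j$ a single test $(s_j,J_j)$ from Lemma~\ref{lem:blocks}. Use
\[
q=\lfloor T^{1/K}\rfloor,\qquad p=\frac1{16K^2T},\qquad\gamma=\frac{\ln(8K)}n
\]
for every test, so that $B=q^d$. Condition (S1) holds by the lemma, and (S2) holds because $Kpq^K\le1$. For large $T$, (S3) also holds, and we have $n\ge T/(2K)$ and $B\ge T^{d/K}/2\ge24K$.

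Each of $e^{-\gamma n}$, $3/B$ and $2t_\tau m_\tau\le2TKp$ is at most $1/(8K)$. Lemma~\ref{lem:schedule} therefore gives
\[
\E[\Mis]+\frac{2\gamma}{pB}\,\E[\Abs]\ge K-\frac38 .
\]
If $\E[\Mis]\le K-\frac12$, it follows that
\[
\E[\Abs]\ge\frac{pB}{16\gamma}=\frac{Bn}{256K^2T\ln(8K)}\ge\frac{T^{d/K}}{1024K^3\ln(8K)}.\qedhere
\]
\end{proof}

\subsection{The Full Tradeoff}

We now let all parameters vary. Let $M^\star(d,T,A)$ be the infimum of the numbers $\mu$ with the following property: for every class of VC dimension at most $d$ and every known marginal, some learner has $\E[\Mis]\le\mu$ and $\E[\Abs]\le A$ against all fixed-target adversaries.

\begin{theorem}\label{thm:frontier}
Let $d\ge1$, $A>0$ and $\max\{d,A\}\le T/128$, and put $L=d\ln(eT/d)$. Then, with universal implied constants,
\[
M^\star(d,T,A)=
\begin{cases}
\Theta\big(\min\{T,\ d\ln(T/A)\}\big)&\text{if }A\le d,\\[2pt]
\Theta\big(L/\ln(2+A/L)\big)&\text{if }A\ge d.
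\end{cases}
\]
The upper bounds on the number of mistakes hold on every run.
\end{theorem}

To obtain universal constants, we test all $d$ rows in parallel and let the masses decay geometrically.

\begin{lemma}\label{lem:parallel}
Let $k\ge1$ be an integer. In each case below, there are a marginal and an oblivious adversary for $\cls_d$ against which every learner satisfies the stated inequality.
\begin{itemize}
\item[(a)] If $q\ge128$ is a power of two and $(2q)^k\le16T/d$, then $\E[\Mis]+\frac{128}q\,\E[\Abs]\ge dk/2$.
\item[(b)] If $8dk\le T$, then $\E[\Mis]+256^{k-1}\,\E[\Abs]\ge dk/2$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (b), set $q=128$. Use $k$ phases, of lengths $n_j=d(2q)^j/32$ in case (a) and $n_j=8d$ in case (b). In both cases $8d\le n_j\le d(2q)^j/32$, so phase $j$ ends by round $d(2q)^j/16$. The hypotheses ensure that the phases fit in $T$ rounds.

For each row $i$, phase $j$ has a test with shape $\{i\}\times[j]$, block $\{(i,j)\}$, mass $p_j=1/(d(2q)^j)$ and rate $\gamma_j=2/n_j$. Condition (S1) is immediate, the sum in (S2) is $\sum_{j\le k}2^{-j}\le1$, and (S3) follows from $n_j\ge8d$.

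A test of phase $j$ has $B_\tau=q$, $t_\tau\le1/(16p_j)$ and $m_\tau=\sum_{l=j}^kp_l\le2p_j$. Each of the $dk$ tests thus contributes at least $1-e^{-2}-\frac3{128}-\frac14>\frac12$ in Lemma~\ref{lem:schedule}. Finally, $\kappa=\max_j4d(2q)^j/(qn_j)$, which is $128/q$ in case (a) and $256^{k-1}$ in case (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
\emph{Upper bounds.} For $A\ge e^2L$, use Remark~\ref{rem:budget}. For smaller $A$, Theorem~\ref{thm:prior} with $\beta=2T/A$ gives $O(d\ln(T/A))$ mistakes. This is $O(L)$ when $A\ge d$, and no learner makes more than $T$ mistakes.

\emph{Lower bound for $A\ge d$.} Put $\rho=2+A/L$ and
\[
k=\max\Big\{1,\Big\lfloor\frac{L}{32\,d\ln\rho}\Big\rfloor\Big\}\ge\frac{L}{64\,d\ln\rho}.
\]
Let $q$ be the least power of two that is at least $\max\{128,\,512A/(dk)\}$. Then $2q\le\max\{256,\,2048A/(dk)\}$. We check that $(2q)^k\le16T/d$. If $k=1$, then $2q\le2048A/d\le16T/d$. If $k\ge2$, then $A/(dk)\le64(A/L)\ln\rho\le64\rho^2$. Hence $2q\le2^{17}\rho^2\le\rho^{19}$, and $(2q)^k\le e^{L/d}=eT/d$. Lemma~\ref{lem:parallel}(a) now gives
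\[
M^\star(d,T,A)\ge\frac{dk}2-\frac{128A}q\ge\frac{dk}4\ge\frac{L}{256\ln\rho}.
\]

\emph{Lower bound for $A\le d$.} By the previous case, $M^\star(d,T,A)\ge M^\star(d,T,d)=\Omega(L)$. Put
\[
k=\min\big\{\lfloor T/(8d)\rfloor,\ \lfloor\log_{256}(d/A)\rfloor\big\}.
\]
Then $M^\star(d,T,A)\ge dk/4$. This is trivial for $k=0$, and otherwise follows from Lemma~\ref{lem:parallel}(b) because $256^{k-1}A\le d/256$. Thus $M^\star(d,T,A)=\Omega(L+dk)$, and
\[
L+dk=d\ln(T/d)+d(k+1)\ge\tfrac18\min\{T,\ d\ln(T/A)\}.\qedhere
\]
\end{proof}

\section{Value-based Learner for Arbitrary Classes and Marginals}\label{sec:instance}

By Theorem~\ref{thm:frontier}, the worst-case total error has order $d\log(T/d)$ for $T\ge128d$. Any further improvement of the total error must therefore depend on the class and the marginal. In this section we assume nothing about the VC dimension.

\subsection{Injections Do Not Change the Minimax Loss}

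Fix a cost $\lambda\in(0,1/2]$ for a clean abstention. Set $W_n(\emptyset)=-\infty$ for all $n$. For nonempty $V$, set $W_0(V)=0$ and
\[
W_{n+1}(V)=\E_{x\sim\dist}\,\varphi\big(W_n(V^{x\to0}),W_n(V^{x\to1})\big),
\qquad
\varphi(a,b)=\max\{a,b\}+\lambda\max\{0,1-|a-b|\}.
\]
Thus $0\le W_n(V)\le\lambda n$ for nonempty $V$. The function $\varphi$ is nondecreasing in each argument, and $W_1\ge W_0$. By induction, $W_n(V)$ is nondecreasing in both $V$ and $n$.

\begin{algorithm}[H]
\DontPrintSemicolon
\caption{Value-based prediction with abstention cost $\lambda$}\label{alg:value}
Set $V_1=\cls$\;
\For{$t=1,\dots,T$}{
Receive $x_t$, and let $y^+$ be a label $y$ maximizing $W_{T-t}(V_t^{x_t\to y})$\;
Set $a=W_{T-t}(V_t^{x_t\to y^+})$ and $b=W_{T-t}(V_t^{x_t\to1-y^+})$\;
Output $y^+$ with probability $\pi=\min\{1,a-b\}$, and $\bot$ otherwise\;
Receive $y_t$ and set $V_{t+1}=V_t^{x_t\to y_t}$\;
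}
\end{algorithm}

\begin{theorem}\label{thm:value}
For all $\cls$, $\dist$, $T$ and $\lambda\in(0,1/2]$, the minimax value of $\E[\Mis+\lambda\Abs]$ against label-adaptive adversaries is exactly $W_T(\cls)$, whether or not injections are allowed. Algorithm~\ref{alg:value} attains it.

In particular, with $\lambda=1/2$, the expected total error of Algorithm~\ref{alg:value} is at most twice the minimax total error for $(\cls,\dist,T)$ against such adversaries.
\end{theorem}

\begin{proof}
Put $\Phi_t=W_{T-t+1}(V_t)$, so that $\Phi_1=W_T(\cls)$ and $\Phi_{T+1}=0$.

For the upper bound, condition on the past, $c_t$, $x_t$ and $y_t$. If $y_t=y^+$, there is no mistake and $\Phi_{t+1}=a$. Otherwise a mistake has probability $\pi\le a-b$ and $\Phi_{t+1}=b$. In both cases, the probability of a mistake plus $\Phi_{t+1}$ is at most $a$. On an injected round there is no other loss, and $a\le\Phi_t$ by monotonicity. On a clean round, abstention adds $\lambda(1-\pi)$, for a total of at most $\varphi(a,b)$. The mean of $\varphi(a,b)$ over $x_t\sim\dist$ is $\Phi_t$. So the expected loss in round $t$ is at most $\E[\Phi_t-\Phi_{t+1}]$, and summing gives $W_T(\cls)$.

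For the lower bound, consider an adversary that never injects, and define $y^+,a,b$ as in the algorithm. If $a-b\ge1$, it chooses $y_t=y^+$, and then $\Phi_{t+1}=a=\varphi(a,b)$. If $a-b<1$, both labels are consistent, and it chooses $1-y^+$ with probability $\lambda$ and $y^+$ otherwise. Each of the three outputs then has expected loss at least $\lambda$, because $1-\lambda\ge\lambda$. The mean of $\Phi_{t+1}$ is $a-\lambda(a-b)$. In both cases, the expectation of the loss plus $\Phi_{t+1}$ is at least $\varphi(a,b)$. Averaging over $x_t$ and summing over $t$ shows that every learner loses at least $W_T(\cls)$.

The last assertion follows from $\Mis+\frac12\Abs\le\Mis+\Abs\le2(\Mis+\frac12\Abs)$.
\end{proof}

\subsection{VC Entropy Characterizes Learnability}

We return to the original protocol, in which the target is fixed. Let $\OPT_T$ denote its minimax expected total error for the given $\cls$ and $\dist$.

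\begin{theorem}\label{thm:entropy}
For all $\cls$, $\dist$ and $T$, Algorithm~\ref{alg:value} with $\lambda=1/2$ satisfies $\E[2\Mis+\Abs]\le h_T(\cls)$. Moreover,
\[
\OPT_T\le h_T(\cls)\le2\,\OPT_T\log_2\frac{eT}{\OPT_T},
\]
where the right side is read as $0$ if $\OPT_T=0$. Hence $\OPT_T=o(T)$ if and only if $h_T(\cls)=o(T)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} By Theorem~\ref{thm:value}, it is enough to show that $W_n(V)\le h_n(V)/2$, where $\log_20=-\infty$. This holds for $n=0$. For $\lambda=1/2$ we have $\varphi(a,b)=\max\{a,b,(a+b+1)/2\}$. Fix $x$, draw $S\sim\dist^n$, and write $\Pi_y=\Pi(V^{x\to y},S)$. Each of $\Pi_0$, $\Pi_1$ and $2\sqrt{\Pi_0\Pi_1}$ is at most $\Pi_0+\Pi_1$, which equals $\Pi(V,(x,S))$ by \eqref{eq:split}. Taking logarithms and expectations in these three inequalities gives
\[
\varphi\big(\tfrac12h_n(V^{x\to0}),\tfrac12h_n(V^{x\to1})\big)\le\tfrac12\,\E_S\log_2\Pi(V,(x,S)).
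\]
Averaging over $x$ and using the monotonicity of $\varphi$ completes the induction.

\emph{Lower bound.} The adversary draws $c=(c_1,\dots,c_T)$ uniformly from $\{0,1\}^T$. It draws the sequence $X^1$ of injected points in advance, independently from $\dist$. It then picks one of the $\Pi(\cls,X^1)$ labellings uniformly, and fixes a target that realizes it. Let $X^0$ be the sequence of clean points, and let $X$ and $Y$ be the full sequences of instances and labels.

The sequence $X$ has law $\dist^T$ and is independent of $c$. Also, $X^0$ and $X^1$ have the same law, and $\Pi(\cls,X)\le\Pi(\cls,X^0)\,\Pi(\cls,X^1)$. Given $c$ and $X$, the labels of $X^1$ are still uniform over $\Pi(\cls,X^1)$ possibilities. Writing $\mathrm H$ for Shannon entropy in bits and $U$ for the learner's seed, we obtain
\begin{equation}\label{eq:entropy}
\mathrm H(c,Y\mid X,U)\ge T+\E\log_2\Pi(\cls,X^1)\ge T+\tfrac12h_T(\cls).
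\end{equation}

We now use the learner to encode $(c,Y)$. Let $e_t$ indicate a mistake or a clean abstention in round $t$. Let $z_t=y_t$ if $\hat y_t=\bot$, and $z_t=c_t$ otherwise. Given $X$ and $U$, the bits $(e_t,z_t)_{t\le T}$ determine $(c,Y)$ round by round. Indeed, the earlier labels determine $\hat y_t$. If $\hat y_t=\bot$, then $y_t=z_t$ and $c_t=1-e_t$. Otherwise $c_t=z_t$ and $y_t=\hat y_t\oplus e_t$.

Let $\varepsilon=\sum_t\E[e_t]$ be the expected total error. A bit with mean $p$ has entropy at most $p\log_2(e/p)$, a concave increasing function on $[0,1]$. Therefore
\[
\mathrm H(c,Y\mid X,U)\le\sum_{t=1}^T\big(\mathrm H(z_t)+\mathrm H(e_t)\big)\le T+\varepsilon\log_2(eT/\varepsilon).
\]
With \eqref{eq:entropy}, this gives $h_T(\cls)\le2\varepsilon\log_2(eT/\varepsilon)$ for every learner. The right side is continuous and increasing in $\varepsilon\in[0,T]$, so the inequality also holds with $\OPT_T$ in place of $\varepsilon$.
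\end{proof}

\begin{remark}
Vapnik and Chervonenkis \cite{VC71} proved that $h_T(\cls)=o(T)$ if and only if empirical means under $\dist$ converge in probability to their expectations, uniformly over $\cls$. Uniform convergence is thus necessary and sufficient for learning under injections with a known marginal. It is not necessary on a clean stream with a fixed target. For example, take the indicators of finite subsets of $[0,1]$ under the uniform distribution. Always predicting $0$ almost surely makes no mistake on a clean stream. Yet $h_T(\cls)=T$, so injections force linear error.
\end{remark}

\section{Discussion and Future Directions}

With a known marginal, a number of mistakes that does not depend on the horizon is compatible with any polynomial abstention budget, and the exponent $d/(M+1)$ describes the exchange exactly. Several questions remain.

\paragraph{Censored feedback.}
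Our learners use the labels of the rounds on which they abstain, as the protocol allows. The known-marginal learners of \cite{GHMS23,BEGNY26} do not need these labels. We do not know the optimal exponent for a fixed mistake budget when they are withheld.

\paragraph{Instance optimality for fixed targets.}
The factor of two in Theorem~\ref{thm:value} is relative to label-adaptive adversaries. For fixed targets, Theorem~\ref{thm:entropy} leaves a logarithmic factor, which entropy alone cannot remove. Singletons under the uniform distribution on $[0,1]$ have $h_T(\cls)=\log_2(T+1)$ and $\OPT_T\le1$. Is there a simple quantity that determines $\OPT_T$ up to a constant?

\paragraph{Computationally efficient algorithms.}
Our guarantees are statistical, and we make no claim about running time. It would be useful to identify classes for which the labelling counts in Algorithm~\ref{alg:main} can be replaced by an efficiently computable potential.

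\end{document}
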